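# Optimal Gaussian Diffusion Acceleration in Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract** A reversible diffusion with Gaussian equilibrium can be accelerated by a linear drift that preserves the equilibrium. The best rate is attained when a given symmetric matrix is perturbed by a skew-symmetric matrix so that all eigenvalues have the same real part. The existing proofs that this is possible first construct a special orthonormal basis by induction or recursion. This paper replaces that construction by one matrix identity, valid for every real symmetric matrix once it is diagonalized with decreasing eigenvalues. In these coordinates the optimal perturbation is an explicit pentadiagonal matrix, and the perturbed matrix is diagonalizable. A short proof of the companion asymptotic theorem of Wu, Hwang and Chu is included.

**Keywords** Diffusion acceleration · Ornstein-Uhlenbeck process · Inverse eigenvalue problem · Weighted shift · Commutator

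## 1 Introduction

### 1.1 Motivation

A diffusion used for sampling is only as useful as its convergence to equilibrium is fast. Many diffusions share one equilibrium, so it is natural to ask which of them converges fastest. For Gaussian equilibria and linear drifts, Hwang, Hwang-Ma and Sheu [6] identified the best rate as an infimum. Lelièvre, Nier and Pavliotis [8] proved that it is attained. Wu, Hwang and Chu [11] gave a divide-and-conquer construction, and Zhu, Marzouk, Spiliopoulos and Zhang [12] recently gave a shorter one. The related problem of stabilization by rotation is studied in [2].

The constructions in [8,11,12] all rest on a step-by-step search for a basis in which the trace is spread evenly along the diagonal. Our purpose is to show that this search can be omitted.

### 1.2 Principle of acceleration

Let $\pi$ have density proportional to $e^{-U}$ on $\mathbb{R}^n$, and let $W(t)$ be a standard Brownian motion. Barring explosion, the diffusion

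$$dX(t)=-\nabla U(X(t))\,dt+C(X(t))\,dt+\sqrt2\,dW(t) \tag{1}$$

leaves $\pi$ invariant whenever $\nabla\cdot(Ce^{-U})=0$. The choice $C=0$ is reversible. Under suitable regularity assumptions, no other admissible choice has a smaller spectral gap [7]. The task is therefore to choose $C$ well.

### 1.3 Preliminaries for Gaussian case

Let $U(x)=-\frac12\langle Dx,x\rangle$, with $D$ symmetric and negative definite. Then (1) with a linear drift reads

$$dX(t)=BX(t)\,dt+\sqrt2\,dW(t). \tag{2}$$

The drifts with equilibrium $\pi$ are exactly $B=D+SD$ with $S$ skew-symmetric [6, Theorem 3.1]. The convergence rate, measured by the spectrum of the generator in $L^2(\pi)$, is the largest real part of an eigenvalue of $B$ [9]. Since

$$(-D)^{1/2}B(-D)^{-1/2}=D-K,\qquad K:=(-D)^{1/2}S(-D)^{1/2}, \tag{3}$$

and $S\mapsto K$ is a bijection of the skew-symmetric matrices, it is enough to study $D-K$. Put

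$$\tau:=\frac{\operatorname{trace}(D)}{n}.$$

The eigenvalues of $D-K$ have mean $\tau$. Their largest real part is thus at least $\tau$, with equality exactly when all real parts equal $\tau$. This value is the *optimal rate*.

Orthogonal similarity preserves skew-symmetry and eigenvalues, so $D$ may be taken diagonal, with its entries in any order. Throughout, $\|\cdot\|$ is the spectral norm and skew-symmetric matrices are real.

### 1.4 Outline of the present paper

We consider the two problems treated in [11], in the coordinates (3). Definiteness of $D$ is needed in neither.

**Problem 1.** Find one skew-symmetric $K$ such that, for every real diagonal $D$, the real parts of all eigenvalues of $D-\alpha K$ tend to $\tau$ as $\alpha\to\infty$.

**Problem 2.** Given a real symmetric $D$, find a skew-symmetric $\mathcal K$ such that all eigenvalues of $D-\mathcal K$ have real part exactly $\tau$.

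Both are solved by writing $D-\tau I$ as a commutator. Section 2 treats Problem 1 by standard first-order perturbation and is included for completeness.

Our contribution concerns Problem 2, whose solvability is the main theorem of [11] (Theorem 5 there). For a suitable weighted shift $N$ and large $\alpha$, we exhibit $\mathcal K$ with

$$D-\mathcal K=\tau I+(\alpha I+N+N^\top)(N^\top-N).$$

The last term is a positive definite matrix times a skew-symmetric one, so its eigenvalues are imaginary. The complete proof is in Section 3.2 and uses no other result of this paper or of [11].

## 2 Asymptotic Approach to the Optimum

The following statement is [11, Theorem 2], supplemented by an error bound.

**Theorem 1** *Let $D$ be a real diagonal matrix. Let $K$ be skew-symmetric with $n$ distinct eigenvalues, and suppose that in each eigenvector of $K$ all entries have the same modulus. Then every eigenvalue $\lambda$ of $D-\alpha K$ satisfies $\Re\lambda=\tau+O(1/\alpha)$ as $\alpha\to\infty$.*

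*Proof* Let $A=D-\tau I$, and let $Kv_j=\mu_jv_j$ with $v_1,\dots,v_n$ orthonormal. By hypothesis $v_j^*Av_j=\operatorname{trace}(A)/n=0$. Hence

$$P:=\sum_{j\ne k}\frac{v_j^*Av_k}{\mu_k-\mu_j}\,v_jv_k^*$$

satisfies $PK-KP=A$, which gives

$$(\alpha I+P)(A-\alpha K)=-\alpha K(\alpha I+P)+PA.$$

For $\alpha>\|P\|$, the matrix $A-\alpha K$ is therefore similar to $-\alpha K+PA(\alpha I+P)^{-1}$. Evaluate the quadratic form of the latter at a unit eigenvector $x$. Since $\Re(x^*Kx)=0$, we obtain $|\Re\lambda-\tau|\le\|P\|\|A\|/(\alpha-\|P\|)$. □

**Example 1.** Let $K_0$ be the skew-symmetric matrix of [11] whose entries above the diagonal are all $1$. If $\zeta^n=-1$ and $x=[1,\zeta,\dots,\zeta^{n-1}]^\top$, then

$$K_0x=(\zeta+\cdots+\zeta^{n-1})\,x=\frac{1+\zeta}{1-\zeta}\,x.$$

The $n$ choices of $\zeta$ give distinct eigenvalues, and all entries of $x$ have modulus one. So $K_0$ solves Problem 1, which is [11, Theorem 1]. It is $K_0$ that is independent of the diagonal matrix $D$. The corresponding $S$ depends on $D$ through (3).

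## 3 Attainability of the Optimum

We first recall how Problem 2 has been solved so far, then give the new proof, and finally compare the two.

### 3.1 The basis approach

The shortest earlier argument that we know is the one behind [12, Theorem 4]. It has two stages.

1. Construct an orthonormal basis with $\langle\psi_k,D\psi_k\rangle=\tau$ for all $k$. The intermediate value theorem provides $\psi_1$. One then compresses $D$ to $\psi_1^\perp$, checks that the mean eigenvalue is still $\tau$, and proceeds by induction. The existence of such a basis is classical [5].
2. In this basis, choose $\mathcal K$ to cancel the entries of $D$ below the diagonal. The result is triangular with diagonal entries $\tau$.

The proof in [8] has the same first stage and solves a Lyapunov equation in the second. The proof in [11], following [6], uses $2\times2$ diagonal blocks and builds the basis recursively. In each case the main work lies in the first stage.

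### 3.2 The shift approach

For $D=\operatorname{diag}(d_1,\dots,d_n)$ with $d_1\ge\cdots\ge d_n$, define

$$s_k:=\sum_{j=1}^k(d_j-\tau),\qquad 
N:=\begin{bmatrix}0&\sqrt{s_1}&&\\&0&\ddots&\\&&\ddots&\sqrt{s_{n-1}}\\&&&0\end{bmatrix}. \tag{4}$$

Here $s_0=s_n=0$. Also $s_k\ge0$, because the mean of the $k$ largest entries is at least the mean of all of them. So $N$ is real.

**Theorem 2** *For every real symmetric matrix $D$ there is a skew-symmetric $\mathcal K$ such that $D-\mathcal K$ is diagonalizable over $\mathbb{C}$ and all its eigenvalues have real part $\operatorname{trace}(D)/n$. When $D$ is diagonal with decreasing entries, one may take*

$$\mathcal K=\alpha(N-N^\top)+N^2-(N^\top)^2 \tag{5}$$

*for any $\alpha>\|N+N^\top\|$.*

*Proof* After an orthogonal similarity, $D$ is diagonal with decreasing entries. The matrices $NN^\top$ and $N^\top N$ are diagonal, with $k$th entries $s_k$ and $s_{k-1}$, so

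$$NN^\top-N^\top N=D-\tau I. \tag{6}$$

Put $Q=\alpha I+N+N^\top$, which is positive definite, and $J=N^\top-N$, which is skew-symmetric. Multiplying out,

$$QJ=(NN^\top-N^\top N)-\big[\alpha(N-N^\top)+N^2-(N^\top)^2\big]=D-\tau I-\mathcal K. \tag{7}$$

Finally, $QJ$ is similar to the skew-symmetric matrix $Q^{1/2}JQ^{1/2}$, so it is diagonalizable with imaginary eigenvalues. □

Two ingredients are borrowed. Identity (6) is the classical representation of a traceless symmetric matrix as a self-commutator; see [10,4] and the survey [1]. The use of a positive definite $Q$ to certify optimality is that of [8, Proposition 2], where $Q$ is then built from the basis of Section 3.1. Commutators of a symmetric and a skew-symmetric matrix also occur in [3, Section 4.4], for variance reduction. What we have not found in the literature is the factorization (7) and the resulting formula (5).

Returning to the diffusion, we also obtain an explicit semigroup bound of the type in [8, Theorem 1].

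**Corollary 1** *Let $D$ be symmetric and negative definite, and work in an orthonormal eigenbasis with decreasing eigenvalues. Take $\mathcal K$ from (5) with $\alpha>\nu:=\|N+N^\top\|$, and put $S=(-D)^{-1/2}\mathcal K(-D)^{-1/2}$. Then the process (2) with $B=D+SD$ has equilibrium $\pi$ and attains the optimal rate. Moreover,*

$$\|e^{tB}\|\le\left(\|D\|\,\|D^{-1}\|\,\frac{\alpha+\nu}{\alpha-\nu}\right)^{1/2}e^{\tau t},\qquad t\ge0.$$

*Proof* The matrix $S$ is skew-symmetric, so $\pi$ is preserved. By (3) and (7), $B=\tau I+G\Omega G^{-1}$, where $G=(-D)^{-1/2}Q^{1/2}$ and $\Omega=Q^{1/2}JQ^{1/2}$ is skew-symmetric. Thus all eigenvalues of $B$ have real part $\tau$. The bound follows because $e^{t\Omega}$ is orthogonal and the eigenvalues of $Q$ lie in $[\alpha-\nu,\alpha+\nu]$. □

**Example 2.** Let $D=\operatorname{diag}(-1,-3,-26)$. Then $\tau=-10$, $s_1=9$, $s_2=16$ and $\nu=5$. Identity (7) reads

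$$D+10I-\mathcal K=
\begin{bmatrix}9&-3\alpha&-12\\3\alpha&7&-4\alpha\\12&4\alpha&-16\end{bmatrix}
=\begin{bmatrix}\alpha&3&0\\3&\alpha&4\\0&4&\alpha\end{bmatrix}
\begin{bmatrix}0&-3&0\\3&0&-4\\0&4&0\end{bmatrix}.$$

For every $\alpha>5$, the eigenvalues of $D-\mathcal K$ are $-10$ and $-10\pm i\sqrt{25\alpha^2-49}$.

### 3.3 A comparison

First, once $D$ is diagonalized, the proof of Theorem 2 needs no induction, no intermediate value argument and no further choice of basis. The first stage of Section 3.1 is not assumed anywhere, and in fact it follows from (7). If $Q\psi=q\psi$ for a real unit vector $\psi$, then

$$\langle\psi,D\psi\rangle-\tau=\langle\psi,QJ\psi\rangle=q\langle\psi,J\psi\rangle=0.$$

Any orthonormal eigenbasis of $N+N^\top$ is therefore a basis of the kind constructed in [8,12]. Grouping its vectors in pairs gives the decomposition used in [11].

Second, the answer is a formula. In the ordered eigenbasis, the only entries of $\mathcal K$ above the diagonal that can be nonzero are

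$$\mathcal K_{k,k+1}=\alpha\sqrt{s_k},\qquad \mathcal K_{k,k+2}=\sqrt{s_ks_{k+1}}.$$

Any $\alpha>2\max_k\sqrt{s_k}$ is admissible. Given the ordered eigenvalues, these entries cost $O(n)$ operations, with no orthogonalization.

Third, the conclusion is stronger than that of the triangular construction. There $D-\mathcal K-\tau I$ is nilpotent, and nonzero unless $D$ is scalar, so the decay $e^{\tau t}$ carries a polynomial factor in $t$. Theorem 2 gives diagonalizability, as the longer argument of [8] does, and no such factor appears.

The basis approach keeps two advantages. In the form given in [8,12] it does not require diagonalizing $D$, whereas our proof, like that of [11], does. Also, the triangular perturbation has the least Frobenius norm among all optimal ones [12, Theorem 4], a property that we do not claim for (5).

## 4 Conclusion

The attainability of the optimal Gaussian diffusion rate reduces to two elementary facts. A traceless symmetric matrix is, in its ordered eigenbasis, the self-commutator of a weighted shift. A positive definite matrix times a skew-symmetric matrix has imaginary spectrum. Identity (7) joins the two and gives an optimal perturbation in closed form, in every dimension and for every covariance.
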